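\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\size}{\mathsf{B}}
\newcommand{\softO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Worst-Case Size of Exact Sums of Squares Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer polynomial in the interior of the cone of sums of squares (SOS) has an SOS decomposition with rational coefficients. For $n$ variables, degree $d$ and coefficients of bit size $\tau$, Magron and Safey El Din compute one of bit size $\tau d^{d^{O(n)}}$ in time $\tau^2d^{d^{O(n)}}$, and ask whether such bounds are tight.

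We give an algorithm with a smaller output bound and a running time quasi-linear in $\tau$, and we prove lower bounds valid for all rational decompositions. In every fixed even degree $d\ge4$, the worst-case bit size is $\tau2^{\Theta(n^d)}$. As $n\to\infty$, uniformly in $d\ge4$, it is $\tau2^{M^{1+o(1)}}$, where $M=\binom{n+d}{d}$ is the number of coefficients of the input. Both statements hold as soon as $\tau$ exceeds a large enough multiple of $d\log(n+d)$.
\end{abstract}

\section{Introduction}

Let $f\in\Z[X_1,\dots,X_n]$ have degree at most $d=2k$ and coefficients of bit size at most $\tau$. A \emph{weighted rational SOS decomposition} of $f$ is an identity $f=\sum_ic_is_i^2$ with $c_i\in\Q_{>0}$ and $s_i\in\Q[X]$. It proves that $f$ is non-negative and can be checked in exact arithmetic. We study how many bits it needs.

Let $Q$ be the set of lattice points in half the Newton polytope of $f$, and put $N=|Q|$ and $M=|Q+Q|$. A \emph{Gram matrix} of $f$ is a symmetric matrix $G$ with $f=\sum_{\alpha,\beta\in Q}G_{\alpha\beta}X^{\alpha+\beta}$. We write $f\in\mathring\Sigma[X]$ when $f$ has a positive definite Gram matrix. Rounding then yields a rational decomposition (Peyrl and Parrilo, 2008). On the boundary of the cone there may be none (Scheiderer, 2016).

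The main theorem of Magron and Safey El Din (2018b) computes a decomposition of any $f\in\mathring\Sigma[X]$ with bit size $\tau d^{d^{O(n)}}$ in boolean time $\tau^2d^{d^{O(n)}}$. Their proof rests on Porkolab and Khachiyan (1997), and the estimate behind it is $\tau N^{O(M)}$. In fixed degree this is $\tau2^{O(n^d\log n)}$. The theorem corrects the bound $\tau d^{O(n)}$ announced in Magron and Safey El Din (2018a), and its authors ask whether it is tight. Later bounds depend on how deep $f$ lies in the cone. Davis and Papp (2024) give such bounds for dual certificates. G\"artner, Magron and Vallentin (2026) compute a rational Gram matrix in polynomial time when a lower bound on the least eigenvalue of some Gram matrix is part of the input.

The known exponential lower bounds use constraints chosen for the purpose. Khachiyan's semidefinite program of order $N$ performs $\Theta(N)$ successive squarings, and its solutions have $2^{\Omega(N)}$ bits; see Pataki and Touzov (2021). O'Donnell (2017), Raghavendra and Weitz (2017) and Hakoniemi (2021) obtain huge coefficients in SOS proofs from systems of polynomial constraints. In our problem the linear constraints on $G$ are prescribed, only their right-hand side $f$ can be chosen, and the positive semidefinite Gram matrices form a bounded set. We know of no published superpolynomial lower bound for this problem.

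\medskip\noindent\textit{Main contributions.}
In Section~\ref{sec:upper} we improve both estimates of Magron and Safey El Din.

\begin{theorem}\label{th:upper}
Let $K=N(N+1)/2$ and $D=\binom KM$. Given $f$, $Q$ and the addition table of $Q$, Algorithm \textup{\texttt{centersos}} decides whether $f\in\mathring\Sigma[X]$. If so, it returns a weighted rational SOS decomposition with $N$ squares and coefficients of bit size $O(N^3D(\tau+\log N))$. It is deterministic and runs in boolean time $\softO(\tau)(ND)^{O(1)}$.
\end{theorem}

Since $D\le\min\{2^K,K^M\}$, the size bound is never worse than $\tau N^{O(M)}$, and it is $\tau2^{O(n^d)}$ in fixed degree. The proof uses classical elimination. For related degree bounds in semidefinite programming, see Henrion, Naldi and Safey El Din (2016) and Basu and Mohammad-Nezhad (2022).

Our main result is that no algorithm can do substantially better. Let $\size(f)$ be the least $b$ such that $f$ has a weighted rational SOS decomposition, with any number of squares, in which every weight and coefficient has bit size at most $b$. Let $\size(n,d,\tau)$ be the maximum of $\size(f)$ over all $f\in\mathring\Sigma[X]$ as above.

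\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] For every even $d\ge4$ there are $c,C>0$ such that, for all $n\ge C$ and $\tau\ge C\log n$,
\[
\tau\,2^{cn^d}\le\size(n,d,\tau)\le\tau\,2^{Cn^d}.
\]
\item[(ii)] For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $n\ge C$, all even $d\ge4$ and all $\tau\ge Cd\log(n+d)$,
\[
\tau\,2^{\binom{n+d}{d}^{1-\varepsilon}}\le\size(n,d,\tau)\le\tau\,2^{\binom{n+d}{d}^{1+\varepsilon}}.
\]
\end{enumerate}
The lower bounds hold already for polynomials with a positive definite Gram matrix on all monomials of degree at most $d/2$.
\end{theorem}

In particular the bound $\tau d^{O(n)}$ is false, even for quartics. In fixed degree the exponent has the order of $N^2$, so a chain of $N$ squarings as in Khachiyan's example would not suffice.

Section~\ref{sec:boundary} turns a nearly solvable system of linear relations between vectors into a polynomial with only large decompositions. Section~\ref{sec:lower} builds such a system, which simulates almost as many squarings as $f$ has coefficients, and proves Theorem~\ref{th:main}.

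\section{Preliminaries}

The bit size of a reduced fraction is the larger of the bit sizes of its numerator and denominator. We write $\log$ for $\log_2$ and $\softO(b)$ for $b\log^{O(1)}(2b)$. The sum $\|g\|_1$ of the moduli of the coefficients of a polynomial is a submultiplicative norm. For matrices, $\|\cdot\|$ is the Frobenius norm.

A linear functional $L$ on the polynomials of degree at most $2k$ is \emph{positive} if $L(g^2)\ge0$ whenever $\deg g\le k$. By the Cauchy--Schwarz inequality, $L(g^2)=0$ then implies $L(gh)=0$ for $\deg h\le k$. Call $f$ \emph{interior} if it lies in the interior of the cone of sums of squares of degree at most $2k$. Equivalently, $f$ has a positive definite Gram matrix on all monomials of degree at most $k$; in particular $f\in\mathring\Sigma[X]$. By separation, a sum of squares $f$ is interior if and only if the only positive $L$ with $L(f)=0$ is zero.

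\begin{lemma}\label{le:vanish}
Let $L$ be positive. If $L(1)=0$, then $L$ vanishes in degree less than $2k$. If $L(X_i^{2k})=0$, then $L$ vanishes on all multiples of $X_i$.
\end{lemma}

\begin{proof}
After homogenization the first claim is a case of the second. Hurwitz (1891) proved that $\sum_j\alpha_jX_j^{2k}-2kX^\alpha$ is a sum of squares when $|\alpha|=2k$. The same holds with a plus sign: either $X^\alpha$ is a square, or we change the sign of a variable. Replacing $X_i$ by $tX_i$ gives $2k\,t^{\alpha_i}|L(X^\alpha)|\le\sum_{j\ne i}\alpha_jL(X_j^{2k})$ for all $t>0$. So $L(X^\alpha)=0$ if $\alpha_i>0$.
\end{proof}

We also use Cauchy's root bound, the classical root separation bound, and the algorithm of Mehlhorn, Sagraloff and Wang (2015) applied to the square-free part.

\begin{lemma}\label{le:roots}
Let $\chi\in\Z[E]$ be non-zero, of degree at most $D$, with coefficients of bit size at most $b$. Its complex roots have modulus at most $2^b+1$, and distinct roots are at distance at least $2^{-O(D(b+D))}$. All roots can be approximated within $2^{-p}$ in boolean time $\softO(b+p)(2D)^{O(1)}$.
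\end{lemma}

\section{Exact SOS representations}\label{sec:upper}

We round the Gram matrix of largest determinant, which solves a bilinear system. Put $m=K-M$, $z=(z_1,\dots,z_m)$ and $y=(y_\gamma)_{\gamma\in Q+Q}$. The next statement is proved in the Appendix.

\begin{proposition}\label{pr:elim}
Let $\phi,F_1,\dots,F_K\in\Z[z,y]$ be affine in $z$ and affine in $y$, with coefficients of bit size at most $b$. In time $\softO(b)(KD)^{O(1)}$ one can compute a non-zero $\chi_\phi\in\Z[E]$, of degree at most $D$ and bit size $O(KD(b+\log K))$, such that $\chi_\phi(\phi(\xi))=0$ for every common zero $\xi$ of $F_1,\dots,F_K$ with invertible Jacobian matrix.
\end{proposition}

We may assume that the support of $f$ lies in $Q+Q$, since otherwise $f$ has no Gram matrix. Let $E_{\alpha\beta}$ denote the matrix units. For each $\gamma\in Q+Q$, select one of the matrices $E_{\alpha\beta}+E_{\beta\alpha}$ with $\alpha+\beta=\gamma$ and call it $P_\gamma$. Let $G_0=\sum_\gamma f_\gamma P_\gamma$, and let $G_1,\dots,G_m$ be the non-zero matrices $E_{\alpha\beta}+E_{\beta\alpha}-P_{\alpha+\beta}$. The Gram matrices of $2f$ are then
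\[
G(z)=G_0+z_1G_1+\dots+z_mG_m .
\]
The matrices $S(y)=(y_{\alpha+\beta})_{\alpha,\beta\in Q}$ form the orthogonal complement of $G_1,\dots,G_m$ among symmetric matrices. Consider the $K$ equations
\begin{equation}\label{eq:center}
G(z)S(y)+S(y)G(z)=2I .
\end{equation}
This symmetrized form is that of Alizadeh, Haeberly and Overton (1998).

\begin{proposition}\label{pr:center}
If $f\in\mathring\Sigma[X]$, then \eqref{eq:center} has a real solution $(z^*,y^*)$ with invertible Jacobian matrix such that $G(z^*)\succ0$ and $S(y^*)=G(z^*)^{-1}$.
\end{proposition}

\begin{proof}
The set $\{z:G(z)\succeq0\}$ is compact, because the zero polynomial has no non-zero positive semidefinite Gram matrix. Let $z^*$ maximize $\det G(z)$ on it. Then $G(z^*)\succ0$, and $G(z^*)^{-1}$ is orthogonal to $G_1,\dots,G_m$. So it equals some $S(y^*)$.

Let $(\dot G,\dot S)$ solve the linearization of \eqref{eq:center}. In an orthonormal eigenbasis of $G(z^*)$, with eigenvalues $\lambda_i$, this means $\dot G_{ij}=-\lambda_i\lambda_j\dot S_{ij}$. Since $\Tr(\dot G\dot S)=0$, we get $\dot G=\dot S=0$.
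\end{proof}

\subsection{Algorithm \texttt{centersos}}

All polynomials $\chi_\phi$ below refer to the system \eqref{eq:center}.

\begin{enumerate}
\item Compute $\chi_{\Tr S(y)}$ and $\chi_{z_1},\dots,\chi_{z_m}$. By Lemma~\ref{le:roots}, choose integers $\beta=O(KD(\tau+\log K))$ and $\beta'=O(D\beta)$, with $\beta'\ge\beta\ge\tau+D+\log(8K)$, such that the roots of each have modulus at most $2^\beta$ and mutual distance at least $2^{-\beta'}$.
\item Put $\Omega=2^{\beta+\beta'+5}$ and $\phi=\sum_{a=1}^m\Omega^az_a$. Compute $\chi_\phi$. Approximate the distinct roots of $\chi_\phi,\chi_{z_1},\dots,\chi_{z_m}$ within $\Omega^{-m-1}$.
\item For each approximate root $\hat\phi$ of $\chi_\phi$, do the following.
\begin{enumerate}
\item For $a=m,\dots,1$, let $\hat z_a$ be an approximate root of $\chi_{z_a}$ nearest to $\Omega^{-a}(\hat\phi-\sum_{b>a}\Omega^b\hat z_b)$.
\item Let $z$ be $\re\hat z$ rounded to the nearest multiples of $2^{-2\beta}$.
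\item If $G(z)\succ0$, return the decomposition given by the exact $LDL^\top$ factorization of $G(z)/2$.
\end{enumerate}
\item Report that $f\notin\mathring\Sigma[X]$.
\end{enumerate}

\subsection{Correctness and bit complexity analysis}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Any returned decomposition is correct and shows that $f\in\mathring\Sigma[X]$. Conversely, let $f\in\mathring\Sigma[X]$. The number $\Tr G(z^*)^{-1}$ is a root of $\chi_{\Tr S(y)}$, so $G(z^*)\succeq2^{-\beta}I$.

Consider the pass in which $\hat\phi$ approximates $\phi(z^*)$. Suppose that $\hat z_b$ approximates $z_b^*$ for all $b>a$. The number computed in Step 3(a) then differs from $z_a^*$ by at most $(2^{\beta+1}+3)/\Omega\le2^{-\beta'}/8$. Hence $\hat z_a$ is the approximation of $z_a^*$. By induction, $|z_a-z_a^*|\le2^{-2\beta}$ for all $a$. As $\|G_a\|\le4$ for $a\ge1$, we obtain $\|G(z)-G(z^*)\|\le4m2^{-2\beta}<2^{-\beta}$. So $G(z)\succ0$.

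In every pass, $2^{2\beta}G(z)$ is an integer matrix with entries of bit size $O(\beta)$. The coefficients of the output are ratios of its minors, up to a factor $2^{2\beta+1}$. They have bit size $O(N\beta)$, as claimed.

The coefficients of $\phi$ and the precision in Step 2 have $\tau(ND)^{O(1)}$ bits. The algorithm makes $O(K)$ calls to Proposition~\ref{pr:elim} and Lemma~\ref{le:roots}, and $(ND)^{O(1)}$ further operations on integers of that size. Fast integer arithmetic gives the running time.
\end{proof}

\section{Polynomials close to the boundary of the SOS cone}\label{sec:boundary}

In this section $k\ge2$, and all implied constants are absolute.

\subsection{From a small margin to large coefficients}

A polynomial very close to the boundary may still have a short decomposition. We rule this out by adding a real sum of squares with irrational zeros. Such obstructions to rationality go back to Scheiderer (2016); see also Laplagne (2024).

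\begin{proposition}\label{pr:margin}
Let $F\in\Z[x]$ be interior, and let $L$ be positive with $L(1)=1$ and $L(F)\le\eta<1$. There is an interior integer polynomial $f$ of degree $2k$ in six more variables with
\[
\|f\|_1\le\|F\|_1+2^{O(k)}\qquad\text{and}\qquad\size(f)=\Omega\bigl(k^{-1}\log(1/\eta)\bigr).
\]
\end{proposition}

\begin{proof}
Let $\zeta=(1,2^{-1/4},3^{-1/4},216^{-1/4})$ and $t_i=z_i/\zeta_i$. Then
\begin{align*}
A(z)&=z_1^4+2z_2^4+3z_3^4+216z_4^4-24z_1z_2z_3z_4\\
&=(t_1^2-t_2^2)^2+(t_3^2-t_4^2)^2+2(t_1t_2-t_3t_4)^2 .
\end{align*}
With $y=y_1+\mathrm iy_2$, put
\[
f=F(x)+\bigl(y_1^{2k-4}+\|z\|^{2k-4}\bigr)A(z)+z_1^{2k-4}(z_1^2-1)^2+|y|^{2k-4}(|y|^2-1)^2 .
\]

Each summand is a sum of squares. A positive $L'$ with $L'(f)=0$ therefore kills each of them. As $F$ is interior, $L'(1)=L'(x_i^{2k})=0$. By Lemma~\ref{le:vanish}, $L'$ vanishes in degree less than $2k$. The last two summands now give $L'(z_1^{2k})=L'(y_1^{2k})=L'(y_2^{2k})=0$. So $L'$ kills the multiples of $z_1$, and $L'(\|z\|^{2k-4}A)=0$ gives $L'(z_i^{2k})=0$ for all $i$. Hence $L'=0$, and $f$ is interior.

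Let $f=\sum c_is_i^2$ have weights and coefficients of bit size at most $b$. Necessarily $\deg s_i\le k$. Expand in the variables $x,z,y,\bar y$, and write $z^J=\prod_{j\in J}z_j$. The coefficient of $z_1z_2z_3z_4y^{2k-4}$ in $f$ is non-zero. So some $s=s_i$ has a non-zero coefficient $a$ at a monomial $z^Jy^{k-|J|}$ with $|J|\le2$. If $|J|=2$, let $a'$ be its coefficient at $z^{J^c}y^{k-2}$. Otherwise let $a'=0$.

Substitute $y=e^{\mathrm i\varphi}$ and $z_j=\delta_j\zeta_j$, where $\delta\in\{\pm1\}^4$ has product $1$. This turns $f$ into $F$, and $s$ into a real polynomial $s_{\delta,\varphi}(x)$. Thus $c_iL(s_{\delta,\varphi})^2\le c_iL(s_{\delta,\varphi}^2)\le\eta$. Now average $\delta^Je^{-\mathrm i(k-|J|)\varphi}s_{\delta,\varphi}$ over $\delta$ and $\varphi$. A surviving monomial of $s$ is divisible by $y^{k-|J|}$ and by $z^J$ or $z^{J^c}$. Since $\deg s\le k$, the average is the constant $a\zeta^J+a'\zeta^{J^c}$. Therefore
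\[
c_i\,|a\zeta^J+a'\zeta^{J^c}|^2\le\eta .
\]
The real and imaginary parts of $a$ and $a'$ are signed sums of at most $k+1$ coefficients of $s$, divided by $2^{k-|J|}$. They have bit size $O(kb)$. If $|J|=2$, the ratio $\zeta^J/\zeta^{J^c}$ is $\sqrt{18}$, $\sqrt{12}$, $\sqrt6$ or the inverse of one of these. Take the real or the imaginary part, whichever is non-zero for $a$, and multiply by the algebraic conjugate. This gives $|a\zeta^J+a'\zeta^{J^c}|\ge2^{-O(kb)}$, a bound which is immediate if $|J|<2$. Since $c_i\ge2^{-b}$, we conclude that $\eta\ge2^{-O(kb)}$.
\end{proof}

\subsection{From a set of monomials to the whole cone}

We will first define a functional on a convenient set of monomials only. The next result extends it, and produces an interior polynomial on which it is small.

A set $\mathcal M$ of monomials of degree $k$ in $x=(x_1,\dots,x_m)$ is \emph{closed} if $\mu,\mu',\mu''\in\mathcal M$ and $\mu\mid\mu'\mu''$ imply $\mu'\mu''/\mu\in\mathcal M$. A \emph{realization} of $\mathcal M$ is a linear map $v$ from the span $\R\mathcal M$ to a Euclidean space such that $\langle v(\mu),v(\mu')\rangle$ depends only on $\mu\mu'$. Let $g\mapsto\tilde g$ be the linear map which replaces $x^\alpha$ by
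\[
(x)_\alpha=\prod_ix_i(x_i-1)\cdots(x_i-\alpha_i+1).
\]
This is the distraction of monomials, which goes back to Hartshorne (1966). It is multiplicative on polynomials in disjoint sets of variables.

\begin{proposition}\label{pr:transfer}
Let $H\ge(m+2k)^{2k}$ be an integer. Let $v$ be a realization of a closed set $\mathcal M$ with $\|v(\mu)\|\le H$ for all $\mu\in\mathcal M$. Let $e,p_1,\dots,p_l\in\Z\mathcal M$ have $\|\cdot\|_1\le H$, with $l\le H$ and $\|v(e)\|=1$. Assume that every positive functional which kills all $\tilde p_i^{\,2}$ also kills $\tilde e^{\,2}$.

Then there are an interior $F\in\Z[x,u_1,u_2]$ with $\|F\|_1\le H^{O(1)}$ and a positive $L$ with $L(1)=1$ and $L(F)\le\sum_i\|v(p_i)\|^2$.
\end{proposition}

\begin{proof}
Put $u=u_1+\mathrm iu_2$, $\omega=1+\|x\|^2$, $\gamma=H^6$ and
\[
F=\sum_i\tilde p_i^{\,2}+(\re u^k-\gamma\tilde e)^2+(\im u^k)^2+(u\bar u-\omega)^2\sum_\mu\mu^2 ,
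\]
where $\mu$ runs over the monomials of degree at most $k-2$ in $x,u_1,u_2$.

Let $L'$ be positive with $L'(F)=0$. By assumption it kills $\tilde e^{\,2}$. Hence it kills $(\re u^k)^2+(\im u^k)^2=(u\bar u)^k$. It also kills all multiples of $u\bar u-\omega$, so $L'((\omega+u\bar u)^k)=0$. This polynomial is a positive combination of the squares of all monomials of degree at most $k$. Thus $L'=0$, and $F$ is interior.

We first construct a functional in the variables $x$. Set $L_1(\mu\mu')=\langle v(\mu),v(\mu')\rangle$ for $\mu,\mu'\in\mathcal M$, and $L_1=0$ on all other monomials. Then $|L_1(g)|\le H^2\|g\|_1$. Let $\nu(g)$ be the sum of the values $g(\alpha)$ over all $\alpha\in\N^m$ with $|\alpha|\le k$ and $x^\alpha\notin\mathcal M$.

For $\deg g\le k$, let $g'$ be the part of $g$ supported on $\mathcal M$, and let $g''=g-\widetilde{g'}$. The polynomial $\widetilde{g'}$ vanishes at all points used by $\nu$. The polynomial $g''$ has no monomial in $\mathcal M$, so closedness gives $L_1(\widetilde{g'}g'')=0$. Hence, for any real $t$, the functional $L_0=L_1+t\nu$ satisfies
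\[
L_0(g^2)=\|v(g')\|^2+L_0(g''^2).
\]
Suppose that a real or complex $g$ of degree at most $k$ has no monomial in $\mathcal M$. Newton's formula $g=\sum_{x^\alpha\notin\mathcal M}\Delta^\alpha g(0)\,(x)_\alpha/\alpha!$ then involves only points used by $\nu$. Since $\|(x)_\alpha\|_1=\alpha!$, we get
\begin{equation}\label{eq:newton}
\|g\|_1\le\tbinom{m+k}{k}2^k\,\nu(|g|^2)^{1/2}\le H\nu(|g|^2)^{1/2}.
\end{equation}
Choose $t$ so that $L_0(\omega^k)=\gamma^2$. We have $\|\omega^k\|_1\le H$ and $1\le\nu(\omega^k)\le H^2$, so $t\ge H^{10}-H$. For $\deg g\le k$ put $\ell(g)=\gamma\langle v(e),v(g')\rangle$. Then $|\ell(g)|\le H^7\|g\|_1$. Extend $L_0$ and $\ell$ complex linearly.

Modulo $u\bar u-\omega$, a polynomial $g$ has a unique normal form $g_0+\sum_{j\ge1}(u^jg_j+\bar u^jg_{-j})$ with $g_j\in\mathbb C[x]$ and $\deg g_j\le\deg g-|j|$. If $g$ is real, then $g_{-j}=\bar g_j$. For $\deg g\le2k$ define
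\[
L(g)=L_0(g_0)+\ell(g_k)+\ell(g_{-k})+\gamma^2(g_{2k}+g_{-2k}).
\]
For real $g$ of degree at most $k$, the coefficient $g_k$ is a constant, and expanding the square gives
\begin{equation}\label{eq:square}
L(g^2)=\|v(g_0')+2\gamma\re(g_k)v(e)\|^2+L_0(g_0''^2)
+2\sum_{0<j<k}\Bigl(L_0(\omega^j|g_j|^2)+\re\ell(g_jg_{k-j})\Bigr).
\end{equation}
Inequality \eqref{eq:newton} applies to $g_0''$ and to every $g_j$ with $j>0$. So the second term is at least $(tH^{-2}-H^2)\|g_0''\|_1^2\ge0$. As $\omega\ge1$ on $\R^m$, the sum over $j$ is at least $(tH^{-2}-H^3-H^7)\sum_{0<j<k}\|g_j\|_1^2\ge0$. Thus $L$ is positive.

By \eqref{eq:square}, $L(\tilde p_i^{\,2})=\|v(p_i)\|^2$, and $L$ kills the other summands of $F$. Finally $L(1)=t\nu(1)\ge1$, and we divide $L$ by this number.
\end{proof}

\section{Lower bounds for exact SOS representations}\label{sec:lower}

Fix $r\ge2$. From now on implied constants depend only on $r$. Let $q\ge4$ and $H\ge q^r$ be integers, and put
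\[
R=q^r,\qquad h=\lfloor q/2\rfloor,\qquad T=h^{2r},\qquad\theta=1/H .
\]

\subsection{Repeated squaring in one matrix product}

We index $R\times R$ matrices by $\Z_q^r\times\Z_q^r$, where $\Z_q=\Z/q\Z$. Let $\Gamma=\{0,\dots,h-1\}^r$. Number the elements of $\Gamma\times\Gamma$ lexicographically from $0$ to $T-1$, and write $W[t]$ for the corresponding entries of $W$. Let $U$ be the matrix unit with $U[0]=1$. Define the shift $\sigma$ by $(\sigma W)[t+1]=W[t]$ for $t<T-1$, all other entries of $\sigma W$ being zero. Let $\sigma^*$ be its adjoint. Define two permutations of the entries, and their product, by
\[
\mathcal A(Y)_{il}=Y_{i,\,i-l},\qquad\mathcal B(Y)_{lj}=Y_{j+l,\,j},\qquad\Phi(Y)=\mathcal A(Y)\mathcal B(Y).
\]
This indexing is inspired by the degeneration of matrix multiplication to $\Omega(R^2)$ independent products due to Strassen (1987).

If $Y$ is supported on $\Gamma\times\Gamma$, then so is $\Phi(Y)$. Since $q\ge2h$, for $i,j\in\Gamma$ we have $\Phi(Y)_{ij}=\sum Y_{ij'}Y_{i'j}$, summed over $i',j'\in\Gamma$ with $i'+j'=i+j$ in $\Z^r$. When $i'\ne i$, exactly one of $i'>i$ and $j'>j$ holds lexicographically. Hence
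\begin{equation}\label{eq:triangular}
\Phi(Y)[t]=Y[t]^2+\sum Y[t']\,Y[t''],
\end{equation}
where each term of the sum has $t'<t<t''$, and different terms have different $t'$.

Consider the following system. Its unknowns are a symmetric matrix $X$ with $R\times R$ blocks $X_{uv}$, $u,v\in\{o,a,b,p\}$, and two matrices $Y$ and $W_*$. We abbreviate $\lambda=X_{oo}[0]$.
\begin{equation}\label{eq:system}
\begin{gathered}
X\succeq0,\qquad
\begin{pmatrix}X_{oo}&X_{ob}\\X_{bo}&X_{bb}\end{pmatrix}\succeq9\begin{pmatrix}X_{aa}&X_{ap}\\X_{pa}&X_{pp}\end{pmatrix},\qquad X_{oo}\succeq9X_{bb},\\
X_{oo}=\lambda I,\qquad Y=\sigma X_{op}+\lambda\theta U,\qquad X_{oa}=\mathcal A(Y),\qquad X_{ob}=\mathcal B(Y),\\
\Tr X_{aa}=\Tr X_{bb},\qquad
W_*=X_{op}-\sigma^*\sigma X_{op}+(\Tr X_{pp}+\lambda\theta^2-\Tr X_{aa})\,U .
\end{gathered}
\end{equation}

\begin{lemma}\label{le:system}
Every solution of \eqref{eq:system} with $W_*=0$ has $\lambda=0$. There is a solution with $\lambda=1$, all entries bounded by $1$, and $\|W_*\|\le(2\theta)^{2^T}$.
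\end{lemma}

\begin{proof}
Suppose that $W_*=0$ and $\lambda\ne0$. By scaling, assume $\lambda=1$. Write $X_{uv}=u^\top v$ for matrices $o,a,b,p$ with $R$ columns, so that $o^\top o=I$. Put $A=o^\top a$, $B=o^\top b$, $P=o^\top p$ and $u^\perp=u-oo^\top u$.

The entry $0$ of $P-\sigma^*\sigma P$ is zero. So $W_*=0$ gives both $P=\sigma^*\sigma P$ and $\|a\|^2=\|b\|^2=\|p\|^2+\theta^2$. The first identity implies $P[T-1]=0$ and $\|A\|^2=\|B\|^2=\|Y\|^2=\|P\|^2+\theta^2$. Subtracting, we find
\[
\|a^\perp\|=\|b^\perp\|=\|p^\perp\| .
\]
Testing the second matrix inequality on $\binom{-B}{I}$ gives $3\|p-aB\|\le\|b-oB\|=\|b^\perp\|$. The third gives $B^\top B\preceq b^\top b\preceq I/9$. Therefore
\[
\|p^\perp\|\le\|a^\perp B\|+\|p-aB\|\le\tfrac23\|p^\perp\| .
\]
Hence $p^\perp=b^\perp=0$, then $p=aB$, and so $P=\Phi(Y)$. Since $Y[0]=\theta$, there is a largest $t$ with $Y[t]\ne0$. By \eqref{eq:triangular}, $P[t]=Y[t]^2\ne0$. But $P[t]=Y[t+1]=0$ if $t<T-1$, and $P[T-1]=0$. This contradiction proves the first claim.

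For the second, let $\beta_t=\frac12(2\theta)^{2^t}$. Then $\beta_0=\theta$, $\beta_{t+1}=2\beta_t^2$ and $\sum_t\beta_t\le2\theta\le\frac18$. Consider the box of matrices supported on $\Gamma\times\Gamma$ with $0\le Y[t]\le\beta_t$. On it, \eqref{eq:triangular} gives $0\le\Phi(Y)[t]\le\beta_t^2+2\theta\beta_{t+1}\le\beta_{t+1}$. By Brouwer's theorem, $Y\mapsto\sigma\Phi(Y)+\theta U$ has a fixed point in the box.

For this $Y$ take $o=I$, $a=\mathcal A(Y)$, $b=\mathcal B(Y)$ and $p=ab$. The matrix inequalities hold because $\|a\|=\|b\|\le\frac18$. The equations hold with a matrix $W_*$ whose only non-zero entries are $Y[T-1]^2$ and $Y[T-1]^4$. Its norm is at most $2\beta_{T-1}^2=\beta_T$.
\end{proof}

View an $R\times R$ matrix as a tensor with $2r$ \emph{positions}: $(j,0)$ for the $j$-th row coordinate and $(j,1)$ for the $j$-th column coordinate. An equation between unknown matrices is \emph{elementary} if it has the form
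\begin{equation}\label{eq:elementary}
W_0=\Lambda_1W_1+\dots+\Lambda_lW_l,\qquad l=O(1).
\end{equation}
Here the $\Lambda_i$ are $q^2\times q^2$ integer matrices with entries at most $H$ in absolute value. They all act on the same two \emph{active} positions $(j,a)$ and $(j',a')$, where $j\ne j'$.

\begin{lemma}\label{le:elementary}
After adding $O(1)$ unknown matrices for intermediate values, \eqref{eq:system} consists of $O(1)$ elementary equations and three inequalities $(W_{ij})\succeq0$ whose blocks are unknowns. Transposition is also expressed by $O(1)$ elementary equations.
\end{lemma}

\begin{proof}
Sums and compositions only need intermediate unknowns, and multiplication by $\theta$ is the equation $W_0=HW_1$ solved for $W_1$. A map acting on $(j,0)$ and $(j,1)$ becomes elementary after conjugation by the exchange of $(j,1)$ and $(j',1)$, which is itself elementary.

Transposition, $\mathcal A$, $\mathcal B$, and the maps sending $W$ to $(\Tr W)U$, to $W[0]I$ and to $W[0]U$ are tensor products over $j$ of maps acting on $(j,0)$ and $(j,1)$. Finally, $\sigma$ adds one to a number with $2r$ digits in base $h$. Distinguishing the digit at which the carry stops writes $\sigma$, and hence $\sigma^*$, as a sum of $2r$ tensor products of maps acting on single positions.
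\end{proof}

\subsection{Encoding by configurations of vectors}

We now replace these constraints by linear relations between vectors. The only identities between inner products that we allow are those which will follow from commutativity of polynomial multiplication.

A \emph{block} is a matrix whose $R$ columns are vectors of a Euclidean space, indexed by $\Z_q^r$. A \emph{site} consists of $2^r$ blocks $v^\epsilon$, $\epsilon\in\{0,1\}^r$, with the following \emph{exchange property}: for every $j$, the number $\langle v^\epsilon_\alpha,v^{\epsilon'}_{\alpha'}\rangle$ is unchanged when $(\epsilon_j,\alpha_j)$ and $(\epsilon'_j,\alpha'_j)$ are exchanged. A \emph{configuration} is a family of sites in one Euclidean space.

A site \emph{holds} the matrix $W=(v^{\mathbf0})^\top v^{\mathbf1}$. Put $\bar\epsilon=\mathbf1-\epsilon$, and call $\{\epsilon,\bar\epsilon\}$ a \emph{cut}. Let $W^\epsilon$ be the tensor $W$ written as a matrix whose rows are indexed by the positions $(j,\epsilon_j)$. The exchange property gives
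\[
(v^\epsilon)^\top v^{\bar\epsilon}=W^\epsilon .
\]
To \emph{glue} two sites along a cut is to require that their corresponding blocks in this cut be equal. Glued sites hold the same matrix.

In high degree, different sites will have to share variables. To record this we use $2r+4$ \emph{labels}: the $2r$ symbols $(j,a)$ and four spare ones. A \emph{labelling} of a site gives a label to each position, with different labels for $(j,a)$ and $(j',a')$ whenever $j\ne j'$. The vector $v^\epsilon_\alpha$ assigns the value $\alpha_j$ to the label of position $(j,\epsilon_j)$. A labelled configuration is \emph{compatible} if any two of its vectors which assign different values to a common label are orthogonal.

\begin{proposition}\label{pr:sites}
There are $O(1)$ labellings, $O(R)$ integer linear combinations $p_i$ of the vectors of a configuration with these labellings, with coefficients $O(H)$, and a sum $e$ of two of these vectors, such that:
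\begin{enumerate}
\item[(i)] in every configuration with all $p_i=0$, we have $e=0$;
\item[(ii)] some compatible configuration has vectors of norm $H^{O(1)}$, $\|e\|=1$ and $\sum_i\|p_i\|^2\le R(2\theta)^{2^T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The relations.} Start from Lemma~\ref{le:elementary}. For each inequality $(W_{ij})\succeq0$, add unknowns $Z^{00}_{ij},Z^{01}_{ij},Z^{11}_{ij}$ and the equations
\[
W_{ij}=Z^{00}_{ij}+Z^{11}_{ij}+Z^{01}_{ij}+(Z^{01}_{ji})^\top,
\]
rewritten in elementary form. Give every unknown a \emph{home} site. Let $C_0$ be the cut containing $\mathbf0$, and $C_1$ the cut containing $(1,0,\dots,0)$. They differ because $r\ge2$. The relations $p_i=0$ are the following.
\begin{enumerate}
\item[(a)] For each inequality, equate blocks so that the home of $Z^{ab}_{ij}$ has $v^{\mathbf0}=x^a_i$ and $v^{\mathbf1}=x^b_j$, where the block $x^a_i$ depends only on $a$ and $i$.
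\item[(b)] For each equation \eqref{eq:elementary}, choose $\epsilon$ so that both active positions are of the form $(j,\epsilon_j)$. Attach one chain of new sites to the home of each of $W_1,\dots,W_l$, and two chains to the home of $W_0$. The first site of a chain is glued to the home along $C_1$, and the second is glued to the first along $C_0$. If $\epsilon\in C_0$, a third is glued to the second along $C_1$. Thus the last site is not glued along $\{\epsilon,\bar\epsilon\}$. Call the last sites $v_1,\dots,v_l,v_+,v_-$. Require that their blocks of index $\bar\epsilon$ all be equal, and that
\[
v_+^\epsilon+v_-^\epsilon=2\sum_{i=1}^lv_i^\epsilon\Lambda_i^\top .
\]
Here $\Lambda_i$ is extended by the identity on the inactive coordinates.
\item[(c)] At the home of $W_*$, require $v^{\mathbf0}=0$.
\end{enumerate}
Let $e$ be column $0$ of the block $x^0_o+x^1_o$ belonging to the inequality $X\succeq0$.

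Position $(j,a)$ gets the label $(j,a)$, with two exceptions. At the home of $Z^{aa}_{ii'}$, both $(j,0)$ and $(j,1)$ get the label $(j,a)$. For each equation, the two active positions of $v_+$ and the two of $v_-$ get the four spare labels.

\emph{Proof of (i).} Give each unknown the value held by its home. Every site of a chain holds the same value. Taking inner products of the last relation in (b) with the common block of index $\bar\epsilon$ gives $2W_0^\epsilon=2\sum_i\Lambda_iW_i^\epsilon$. So all equations hold. By (a), $W_{ij}=(x_i^0+x_i^1)^\top(x_j^0+x_j^1)$, so the inequalities hold and $\lambda=\|e\|^2$. By (c), $W_*=0$. Lemma~\ref{le:system} gives $e=0$.

\emph{Proof of (ii).} Take the solution with $\lambda=1$ from Lemma~\ref{le:system}. Relations (a) and (b) connect pairs (site, cut). Call the connected components \emph{nodes}. All pairs in a node have the same cut, so different cuts of one site lie in different nodes. We place the nodes in mutually orthogonal subspaces. There are three kinds.

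\emph{The node of an inequality.} Write $W_{ij}=z_i^\top z_j$. Choose blocks $t_i$, orthogonal to all $z_j$, with $t_i^\top t_j=\rho\delta_{ij}I-W_{ij}/4$ for a large enough $\rho$. Put $x_i^0=z_i/2+t_i$ and $x_i^1=z_i/2-t_i$. This fixes the values of the $Z^{ab}_{ij}$, hence of all unknowns, and all equations hold. Note that $Z^{aa}_{ij}=\rho\delta_{ij}I$.

\emph{The node of an equation.} Let $\rho=\sum_{i\ge1}\|W_i\|$. There are blocks $x_1,\dots,x_l,y$ with
\[
x_i^\top x_j=\rho\delta_{ij}I,\qquad y^\top y=\rho I,\qquad x_i^\top y=W_i^\epsilon ,
\]
since these inner products form a positive semidefinite matrix. Put $s=\sum_ix_i\Lambda_i^\top$. Choose $t$, orthogonal to all these blocks, with $t^\top t=\rho'I-s^\top s$ for a large enough $\rho'$. Set $v_i^\epsilon=x_i$ and $v_\pm^\epsilon=s\pm t$, and let every block of index $\bar\epsilon$ be $y$. Then $(v_\pm^\epsilon)^\top v_\pm^\epsilon=\rho'I$ and $(v_\pm^\epsilon)^\top y=W_0^\epsilon$.

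\emph{Any other node.} It consists of a single site or of glued sites, all belonging to one unknown $W$. Give them the same two blocks $v^\epsilon=x$ and $v^{\bar\epsilon}=y$, with $x^\top x=y^\top y=\|W\|I$ and $x^\top y=W^\epsilon$.

In each site, $(v^\epsilon)^\top v^{\epsilon'}$ is now a multiple of $I$ if $\epsilon'=\epsilon$, is $W^\epsilon$ if $\epsilon'=\bar\epsilon$, and is zero otherwise. Exchanges preserve these three cases, so the exchange property holds. Relations (a) and (b) hold exactly, and (c) contributes $R\|W_*\|$ to $\sum\|p_i\|^2$. Also $\|e\|=1$, and all the numbers $\rho,\rho',\|W\|$ can be taken at most $H^{O(1)}$.

It remains to check compatibility within each node. A label $(j,a)$ always receives the $j$-th coordinate of the index. A spare label occurs in at most one block of the node. So two blocks are compatible if they have no common label, or if their matrix of inner products is a multiple of $I$.

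In the node of an inequality, $x_i^a$ always carries the labels $(j,a)$, and $(x_i^a)^\top x_{i'}^a$ is a multiple of $I$. So one of the two criteria applies to every pair.

In a node of the third kind, blocks with the same index satisfy the second criterion. Blocks with opposite indices have no common label unless the node contains the home of some $Z^{aa}_{ij}$. In that case $W$ is a multiple of $I$, and so is $W^\epsilon$.

In the node of an equation, the criteria cover all pairs except $(v_+^\epsilon,v_-^\epsilon)$ and $(v_\pm^\epsilon,v_i^\epsilon)$. Their matrices of inner products are $2\rho\sum_i\Lambda_i\Lambda_i^\top-\rho'I$ and $\rho\Lambda_i$. These act as the identity on the inactive coordinates, which are the only ones carrying common labels.
\end{proof}

\subsection{Encoding by polynomials}

Call a position of a site a \emph{slot}. There are $O(1)$ slots. To each slot $\pi$ we attach a space spanned by monomials, with a basis $g_{\pi,i}$, $i\in\Z_q$. We do so in one of two ways.
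\begin{enumerate}
\item[(I)] Here $k=r$. The $g_{\pi,i}$ are variables private to the slot. This uses $O(q)$ variables.
\item[(II)] Here $q=\binom{s+\kappa}{s}$ and $k\ge r(\kappa+1)$, for integers $s,\kappa\ge1$. Each label gets $s+1$ variables, and each slot gets one private variable $c_\pi$. Set $g_{\pi,i}=c_\pi\ell_i$, where the $\ell_i$ are the basis, defined next, of the forms of degree $\kappa$ in the variables of the label of $\pi$. This uses $(2r+4)(s+1)+O(1)$ variables.
\end{enumerate}
To define $\ell_i$, identify $\Z_q$ in any way with $\{i\in\N^{s+1}:|i|=\kappa\}$, and put
\[
\ell_i(x_0,\dots,x_s)=\frac{\kappa!}{i!}\prod_{a=0}^s\ \prod_{0\le b<i_a}\bigl(\kappa x_a-b(x_0+\dots+x_s)\bigr),\qquad
\xi_i=\frac{i}{\kappa\,(\kappa!)^{1/\kappa}}\in[0,1]^{s+1}.
\]
These forms have integer coefficients and satisfy $\ell_i(\xi_j)=\delta_{ij}$.

The \emph{word} of the vector $v^\epsilon_\alpha$ of a site is $\prod_jg_{\pi_j,\alpha_j}$, where $\pi_j$ is the slot $(j,\epsilon_j)$ of that site. In case (II) we multiply all words by $x_*^{k-r(\kappa+1)}$, for one more variable $x_*$. The words are a basis of $\R\mathcal M$ for a set $\mathcal M$ of monomials of degree $k$. Replacing vectors by words turns $e$ and the $p_i$ into elements of $\Z\mathcal M$.

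\begin{lemma}\label{le:words}
The set $\mathcal M$ is closed. Every positive functional which kills all $\tilde p_i^{\,2}$ kills $\tilde e^{\,2}$. For every compatible configuration, the linear map $v$ sending each word to its vector is a realization of $\mathcal M$.
\end{lemma}

\begin{proof}
Call $\{\pi_1,\dots,\pi_r\}$ as above a \emph{transversal}. The \emph{type} of a monomial is the multiset of slots owning its private variables. A monomial belongs to $\mathcal M$ exactly when its type is a transversal and its other degrees are the prescribed ones. In case (II) these are degree $\kappa$ in the variables of a label for each slot of the type with that label, and the fixed degree in $x_*$.

Let $\mu,\mu',\mu''\in\mathcal M$ and $\mu\mid\mu'\mu''$. If $\mu'$ and $\mu''$ belong to different sites, then $\mu$ has the type of one of them. If they belong to the same site, the type of $\mu'\mu''$ has two slots for each $j$, and $\mu$ removes one. In both cases the type of $\mu'\mu''/\mu$ is a transversal. Its other degrees are correct by additivity. So $\mathcal M$ is closed.

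A positive functional $L'$ defines the semi-inner product $L'(gg')$ on polynomials of degree at most $k$. The factors of a word involve disjoint variables, so its distraction is the product of their distractions. By commutativity, the classes of the distracted words have the exchange property, and hence form a configuration. Proposition~\ref{pr:sites}(i) gives the second claim.

In case (I), the product $\mu\mu'$ determines $\{\mu,\mu'\}$ up to exchanges within a site. So $v$ is a realization. In case (II), let $x$ and $x'$ be the blocks given by the types of $\mu$ and $\mu'$. Interpolation gives $v(\mu)=\sum_\alpha\mu(\xi_\alpha)x_\alpha$. Here $\mu(\xi_\alpha)$ is obtained by setting the variables of the label of $\pi_j$ to $\xi_{\alpha_j}$, and $x_*$ and the private variables to $1$. Thus
\[
\langle v(\mu),v(\mu')\rangle=\sum_{\alpha,\alpha'}\langle x_\alpha,x'_{\alpha'}\rangle\,\mu(\xi_\alpha)\,\mu'(\xi_{\alpha'}).
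\]
By compatibility, only pairs $\alpha,\alpha'$ which agree on the common labels contribute. For such a pair, $\mu(\xi_\alpha)\mu'(\xi_{\alpha'})$ is the value of $\mu\mu'$ at one point. So, for a fixed pair of types, the sum depends only on $\mu\mu'$. The product $\mu\mu'$ determines the pair of types up to exchanges within a site. By the exchange property, these only permute the terms of the sum.
\end{proof}

\subsection{Bit size analysis}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds follow from Theorem~\ref{th:upper}. Indeed $D\le2^K$ with $K=O(n^d)$ in fixed degree, and in general $D\le M^{2M}$ with $N\le M\le\binom{n+d}{d}$.

For the lower bounds, suppose that encoding (I) or (II) uses at most $n-8$ variables, with $d=2k$. Add unused variables to reach exactly $n-8$. Let $H\ge(n+d)^d$, so that $H\ge n^k\ge R$. Take the configuration of Proposition~\ref{pr:sites}(ii). The numbers $\|e\|_1$, $\|p_i\|_1$ and $\|v(\mu)\|$, and the number of relations, are all at most $H^{O(1)}$. By Lemma~\ref{le:words}, Proposition~\ref{pr:transfer} applies with a fixed power of $H$ in place of $H$. Proposition~\ref{pr:margin}, with $\eta=H(2/H)^{2^T}$, then yields an interior $f\in\Z[X_1,\dots,X_n]$ of degree $d$. Its coefficients have bit size at most $C_r\log H$, for a constant $C_r$, and
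\[
\size(f)=\Omega\bigl(d^{-1}2^T\log H\bigr).
\]
Choose $H=2^{\lfloor\tau/C_r\rfloor}$. This is allowed when $\tau\ge2C_rd\log(n+d)$, and it gives
\begin{equation}\label{eq:final}
\size(n,d,\tau)\ge\size(f)=\Omega\bigl(d^{-1}\tau\,2^T\bigr),\qquad T=\lfloor q/2\rfloor^{2r}.
\end{equation}

For (i), use encoding (I) with $r=d/2$ and the largest admissible $q$. Then $q=\Omega(n)$ and $T=\Omega(n^d)$.

For (ii), fix $r$ with $5/(2r+5)<\varepsilon/2$. Use encoding (II) with $s=\lceil n/(2r+5)\rceil$ and $\kappa=\lfloor k/r\rfloor-1$. If $n$ and $d$ are both large enough in terms of $r$, this uses at most $n-8$ variables, and $\kappa\ge d/(2r+5)$. The function
\[
\mathcal E(a,b)=(a+b)\log(a+b)-a\log a-b\log b
\]
is homogeneous of degree one and increasing in each argument. By Stirling's formula, $\log\binom{a+b}{a}=(1+o(1))\mathcal E(a,b)$ as $\min\{a,b\}\to\infty$. Hence, as $\min\{n,d\}\to\infty$,
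\[
\log T=(2r+o(1))\,\mathcal E(s,\kappa)\ge\Bigl(\frac{2r}{2r+5}-o(1)\Bigr)\log\binom{n+d}{d}.
\]
So there is $d_0$ such that $T\ge\binom{n+d}{d}^{1-\varepsilon/2}$ whenever $n,d\ge d_0$. Since $d\le\binom{n+d}{d}$, estimate \eqref{eq:final} proves (ii) for $d\ge d_0$ and large $n$. The finitely many even degrees $4\le d<d_0$ are covered by (i).
\end{proof}

\begin{remark}
Extend $L$ in Proposition~\ref{pr:margin} by setting $z=\zeta$ and $y=1$. Then $L(1)=1$ and $L(f)\le\eta$, so every Gram matrix of $f$ has least eigenvalue at most $\eta$. The lower bounds of Theorem~\ref{th:main} therefore also apply to the bit size of the perturbation in Algorithm \textup{\texttt{intsos}} of Magron and Safey El Din, and of the eigenvalue bound used by G\"artner, Magron and Vallentin.
\end{remark}

\section{Conclusion and perspectives}

In every fixed even degree $d\ge4$, the output size $\tau2^{O(n^d)}$ and the running time $\softO(\tau)2^{O(n^d)}$ of \texttt{centersos} are optimal, up to the constant in the exponent and logarithmic factors in $\tau$. In unbounded degree, a factor $\binom{n+d}{d}^{o(1)}$ remains between the exponents of the two bounds. Our lower bounds need $n$ to exceed a constant, and we have not determined the exact order for fixed $n$. They concern sums of squares of polynomials, and do not exclude shorter certificates with denominators.

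\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{pr:elim}]
We use the perturbation method of Canny (1990). Number the variables $y$ as $y_1,\dots,y_M$, and homogenize with $z_0$ and $y_0$. For bilinear forms $F_0,\dots,F_K$, consider the map $(a_0,\dots,a_K)\mapsto\sum_ia_iF_i$, where the $a_i$ are forms of degree $M$ in $z_0,\dots,z_m$. Its target is the space of forms of bidegree $(M+1,1)$. Both spaces have dimension $(K+1)D$. Let $\mathcal R(F_0,\dots,F_K)$ be its determinant in the monomial bases. It vanishes if and only if the $F_i$ have a common zero in $\mathbb P^m(\mathbb C)\times\mathbb P^M(\mathbb C)$ (Gelfand, Kapranov and Zelevinsky, 1994, Chapter 14, Theorems 3.1 and 3.3).

The forms $F_i^0=\sum_{a+c=i}z_ay_c$, for $0\le i\le K$, are the coefficients of a product of two univariate polynomials. So they have no such common zero. Put
\[
\Psi(E,t)=\mathcal R\bigl(\phi-Ez_0y_0+tF_0^0,\ F_1+tF_1^0,\ \dots,\ F_K+tF_K^0\bigr).
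\]
Its leading coefficient in $t$ is $\mathcal R(F_0^0,\dots,F_K^0)\ne0$. Let $\chi_\phi(E)$ be its lowest non-zero coefficient in $t$. Only $D$ columns of the matrix involve $E$, so $\deg\chi_\phi\le D$. In each column, the norms $\|\cdot\|_1$ of the entries sum to at most $(K+1)^2(2^b+2)$. The product of these sums bounds $\|\Psi\|_1$, which gives the bit size. Evaluation at small integers, fraction-free determinants and interpolation compute $\Psi$ in the stated time.

Let $\xi$ be a common zero of $F_1,\dots,F_K$ with invertible Jacobian matrix. By the implicit function theorem, for small $t$ the forms $F_i+tF_i^0$, $i\ge1$, have a common zero $\xi(t)$ in the chart $z_0=y_0=1$, with $\xi(t)\to\xi$. As $F_0^0=z_0y_0$, we get $\Psi(\phi(\xi(t))+t,t)=0$. Divide by the lowest power of $t$ occurring in $\Psi$ and let $t\to0$. This gives $\chi_\phi(\phi(\xi))=0$.
\end{proof}

\section*{References}
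\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Alizadeh, F., Haeberly, J.-P., Overton, M., 1998. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. 8, 746--768.
\item Basu, S., Mohammad-Nezhad, A., 2022. On the central path of semidefinite optimization: degree and worst-case convergence rate. SIAM J. Appl. Algebra Geom. 6, 299--318.
\item Canny, J., 1990. Generalised characteristic polynomials. J. Symbolic Comput. 9, 241--250.
\item Davis, M., Papp, D., 2024. Rational dual certificates for weighted sums-of-squares polynomials with boundable bit size. J. Symbolic Comput.; arXiv:2305.19039.
\item G\"artner, N., Magron, V., Vallentin, F., 2026. Sums of squares in polynomial time. arXiv:2606.25118.
\item Gelfand, I., Kapranov, M., Zelevinsky, A., 1994. Discriminants, Resultants, and Multidimensional Determinants. Birkh\"auser.
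\item Hakoniemi, T., 2021. Monomial-size vs.\ bit-complexity in sums-of-squares and polynomial calculus. arXiv:2105.07525.
\item Hartshorne, R., 1966. Connectedness of the Hilbert scheme. Publ. Math. IH\'ES 29, 5--48.
\item Henrion, D., Naldi, S., Safey El Din, M., 2016. Exact algorithms for linear matrix inequalities. SIAM J. Optim. 26, 2512--2539.
\item Hurwitz, A., 1891. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. J. Reine Angew. Math. 108, 266--268.
\item Laplagne, S., 2024. Sum of squares decomposition of positive polynomials with rational coefficients. arXiv:2312.16801.
\item Magron, V., Safey El Din, M., 2018a. On exact Polya and Putinar's representations. Proc. ISSAC 2018; arXiv:1802.10339.
\item Magron, V., Safey El Din, M., 2018b. On exact Reznick, Hilbert-Artin and Putinar's representations. arXiv:1811.10062, corrected version.
\item Mehlhorn, K., Sagraloff, M., Wang, P., 2015. From approximate factorization to root isolation with application to cylindrical algebraic decomposition. J. Symbolic Comput. 66, 34--69.
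\item O'Donnell, R., 2017. SOS is not obviously automatizable, even approximately. Proc. ITCS 2017.
\item Pataki, G., Touzov, A., 2021. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.
\item Peyrl, H., Parrilo, P., 2008. Computing sum of squares decompositions with rational coefficients. Theoret. Comput. Sci. 409, 269--281.
\item Porkolab, L., Khachiyan, L., 1997. On the complexity of semidefinite programs. J. Global Optim. 10, 351--365.
\item Raghavendra, P., Weitz, B., 2017. On the bit complexity of sum-of-squares proofs. Proc. ICALP 2017.
\item Scheiderer, C., 2016. Sums of squares of polynomials with rational coefficients. J. Eur. Math. Soc. 18, 1495--1513.
\item Strassen, V., 1987. Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math. 375/376, 406--443.
\end{list}

\end{document}
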